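# Updatable Operational Statistics

Claude

*Autonomous unpublished manuscript*

In a scale family with a homogeneous payoff, a factorization of the sample density reduces the optimal decision to a function of a simple statistic. Can a single decision get by with less than a classical sufficient statistic? This study answers the question for statistics that must remain usable when further data arrive. Fix one sample size and one smooth, single-peaked payoff of moderate growth. If the density is positive, analytic, light-tailed, and non-oscillating at zero, then every statistic that determines the optimal decision after one more observation is classically sufficient. This yields the exact dimension of continuous data reduction and a converse to the factorization theorem of operational statistics. The non-oscillation condition cannot be dropped. With arbitrarily many further observations, the conclusion extends to heavy tails and multi-peaked payoffs under mild regularity conditions. It then also extends to smooth, strictly log-concave location-scale families with smooth, strictly concave payoffs of polynomial growth, with exactly one exception: a normal distribution with a payoff symmetric about its mean.

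**Key words:** operational statistics, data reduction, sufficiency, exponential families, equivariance

## 1 Introduction and Problem Formulation

A classical sufficient statistic preserves everything that a sample says about the unknown parameter. A firm that only has to choose an order quantity or a reserve price seems to need much less. One may therefore hope that a summary tailored to the decision remains small even when no small sufficient statistic exists.

This study examines that hope in the operational statistics framework (Liyanage and Shanthikumar 2005, Chu et al. 2008). Our starting point is Jia and Katok (2022). They call a statistic a *sufficient operational statistic* if the optimal decision is a function of it, and they give a factorization rule that produces such statistics. They note that the rule is not necessary and that multi-dimensional reductions appear intractable when it fails. They also ask what happens with several unknown parameters.

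Specifically, the observations $x=(x_1,\dots,x_n)$ are independent copies of $\theta Z$, where $\theta>0$ is unknown and $Z$ has a known density $f$ on $(0,\infty)$. A decision $a>0$ earns $\phi(a,\theta\mathbf Z)$, where $\mathbf Z$ collects future copies of $Z$ and $\phi$ is homogeneous of degree $\kappa$. Write
$$U(a)=\mathbb E\,\phi(a,\mathbf Z),\qquad L_x(\lambda)=\prod_{i=1}^n\lambda f(\lambda x_i),$$
so that $L_x$ is the likelihood of $\lambda=1/\theta$.

A degree-one homogeneous rule $r$ earns $\theta^\kappa\,\mathbb E\,U(r(\hat Z))$, where $\hat Z$ is a sample from $f$. Given $\hat Z/\hat Z_1=x$, the variable $\hat Z_1$ has density proportional to $L_x(\lambda)/\lambda$. The optimal homogeneous rule is therefore (Pitman 1939, Chu et al. 2008)
$$r^*(x)\in\arg\max_{a>0}W_x(a),\qquad W_x(a)=\int_0^\infty U(a\lambda)L_x(\lambda)\frac{d\lambda}{\lambda}.\tag{1}$$
We use (1) as the definition of $r^*$ at every sample. We assume that the maximum is attained at the sample sizes considered, and that ties are broken by a convention depending only on the set of maximizers. In particular, $r^*$ is symmetric in the observations.

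A statistic $t$ is *sufficient* if $t(x)=t(x')$ implies that $L_x$ and $L_{x'}$ are proportional. This is the Fisher–Neyman factorization, required at every sample.

No converse to a factorization theorem can hold for all statistics, because $r^*$ is trivially a function of itself. However, the useful statistics, such as sums, products, and maxima, have a further property: they can be updated after the raw data are discarded. We show that this property is enough for a converse.

- Under Assumption 1, which includes light tails and a single-peaked payoff, the ability to absorb *one* further observation forces classical sufficiency (Theorem 1). One payoff and one sample size are enough, and the statistic may be arbitrary.
- Under the same assumption, this determines how many continuous statistics the decision needs (Corollary 1).
- With arbitrarily many further observations, light tails, non-oscillation, and single-peakedness can be replaced by mild regularity conditions (Theorem 2).
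- With arbitrarily many further observations and the concavity conditions of Assumption 3, we classify the location-scale case (Theorem 3).

Section 4 compares these results with earlier work. All proofs are in the appendices.

## 2 Updatable Operational Statistics

**Definition 1** *A statistic $t$ of $n$ observations is **$h$-step sufficient** if there is a function $g$ such that $r^*(x,y)=g(t(x),y)$ for all samples $x$ of size $n$ and $y$ of size $h$.*

The case $h=0$ is the notion of Jia and Katok (2022). If a sufficient operational statistic for $n+1$ observations can be computed from $t(x)$ and the last observation, then $t$ is one-step sufficient. The requirement is related to Bahadur's (1954) transitivity.

Since $L_{(x,y)}=L_xL_y$, every sufficient statistic is $h$-step sufficient. The question is whether anything coarser can be. Let $\psi(a)=aU'(a)$.

**Assumption 1**

(a) *(Light tail.) The density $f$ is positive and real analytic on $(0,\infty)$, and $xf(x)$ is bounded. It is eventually nonincreasing, and $f(2x)/f(x)\to0$ as $x\to\infty$.*

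(b) *(No oscillation at zero.) For any two samples of equal size, $L_{x'}/L_x$ is monotone on some interval $(0,\lambda_0]$.*

(c) *(Single peak.) $U$ is continuously differentiable. For some $a^o>0$, $\psi$ is positive on $(0,a^o)$ and negative on $(a^o,\infty)$.*

(d) *(Moderate growth.) For some $C,p>0$, $|\psi(ba)|\le Cb^p|\psi(a)|$ for all $b\ge1$ and all large $a$. For some $q>0$, $\psi(a)=O(a^{-q})$ as $a\to0$ and $\mathbb EZ^{-q}<\infty$.*

Condition (b) holds whenever $f$ is given near zero by a finite formula in real constants, arithmetic operations, powers, exponentials, and logarithms. The likelihood ratio is then such a formula in $1/\lambda$, and every such function is eventually monotone (Hardy 1910). Thus (a) and (b) cover the gamma, Weibull, lognormal, truncated normal, inverse Gaussian, Gompertz, and half-logistic densities, and all finite mixtures of them.

**Theorem 1 (Necessity of Factorization)** *Under Assumption 1, fix any $n\ge1$ and $h\ge1$. A statistic of $n$ observations is $h$-step sufficient if and only if it is sufficient.*

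The idea is that a large new observation moves the weight in (1) toward large scales. There, the likelihood ratio of two past samples is monotone. A strictly monotone change of weights must move the optimum of a single-peaked payoff.

Theorem 1 makes the attainable reduction visible from the density. Let $V(z)=-\log(e^zf(e^z))$. Define the *rank* $d\in\{1,2,\dots,\infty\}$ as the dimension of the span of the translates of $V''$. The rank is finite exactly when $V''$ is a finite sum of polynomials times real or complex exponentials.

**Corollary 1 (Dimension)** *Under Assumption 1:*

(i) *The least dimension of a continuous one-step sufficient statistic of $n$ observations is $\min\{n,d\}$.*

(ii) *Fix $k\ge1$ and one sample size $n\ge k+2$. The rule $r^*$ is a function of $\sum_iT(x_i)$ for some continuous $T:(0,\infty)\to\mathbb R^k$ if and only if $d\le k$.*

(iii) *For $k=1$ and $n\ge3$, this happens exactly when $f$ is lognormal or proportional to $x^{\alpha-1}e^{-bx^\beta}$. The rule is a function of the sample mean exactly when $f$ is gamma.*

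The densities in (iii) satisfy the factorization rule of Jia and Katok (2022), with the sample product or a power sum as the statistic. Under Assumption 1, their rule therefore finds every family in which one continuous sum of three or more observations determines the decision.

The restriction $n\ge3$ is needed. If $V$ is even and $\phi(a,x)=-\log^2(a/x)$, symmetry gives $r^*(x_1,x_2)=\sqrt{x_1x_2}$ whatever the rank.

**Example 1 (Newsvendor Example)** Let $\phi(a,x)=s\min(a,x)-ca$ with $s>c>0$, and let $F$ be the distribution function of $Z$. Then $\psi(a)=a[s(1-F(a))-c]$, so (c) and (d) hold for all the densities listed above.

With exponential demand, the sample sum determines the order. Now take $f(x)\propto(1+\varepsilon x)e^{-x}$ for any $\varepsilon>0$. Then
$$L_x(\lambda)\propto\lambda^ne^{-\lambda\sum_ix_i}\prod_i(1+\varepsilon\lambda x_i).$$
The zeros of this entire function determine the sample up to order. By Theorem 1, at any fixed price and cost, a one-step sufficient statistic must retain every observed demand.

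**Example 2 (Auction Example)** In a second-price auction with $m$ bidders and reserve price $a$,
$$\psi(a)=maF(a)^{m-1}[1-F(a)-af(a)].$$
Let values be truncated normal, so $f(x)\propto e^{-(x-b)^2/2}$ on $(0,\infty)$. The ratio $af(a)/(1-F(a))$ increases strictly from zero to infinity, which gives (c). For large $a$, $|\psi(a)|$ lies between constant multiples of $a^2f(a)$, and (d) follows.

Here $V''(z)=2e^{2z}-be^z$. If $b=0$, the sum of squares determines the reserve price. If $b\ne0$, the sum and the sum of squares determine it together, and no single continuous sum does so for $n\ge3$.

The next example shows that a decision can need far less than the likelihood when (b) fails.

**Example 3 (Oscillation Example)** Fix an integer $N$. Take the Cobb–Douglas profit $\phi(a,x)=2\sqrt{ax}-a$ and
$$f(x)\propto x^{-1}e^{-(\log x)^2/2}\left[1+\tfrac12\sin(4\pi N!\log x)\right].$$
This perturbation of the lognormal is familiar from the moment problem (Heyde 1963). It satisfies (a), (c), and (d). Its rank is infinite, because $V''$ has complex poles. Every continuous sufficient statistic of $n$ observations therefore needs $n$ coordinates (Appendix A).

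Put $M=\mathbb E\sqrt Z$ and $I(c)=\int e^{cv}L_x(e^v)\,dv$. Then (1) gives $\sqrt{r^*}=M\,I(1/2)/I(1)$. Let $\bar z$ be the mean of the $\log x_i$. Completing the square gives
$$I(c)\propto e^{-c\bar z+c^2/(2n)}\int e^{-nw^2/2}\,Q(w-\bar z+c/n)\,dw,$$
where $Q$ has period $1/(2N!)$. For $n\le N$, the last integral is the same at $c=1/2$ and $c=1$. Hence
$$r^*(x)=M^2e^{-3/(4n)}\Big(\prod_ix_i\Big)^{1/n}\qquad(n\le N).$$
The sample product is thus $h$-step sufficient whenever $n+h\le N$.

Such a reduction can last for any prescribed number of periods. It cannot last forever, even under much weaker shape restrictions.

**Assumption 2** *The density is positive and continuously differentiable on $(0,\infty)$, and $xf(x)\le C\min\{x^\eta,x^{-\eta}\}$ for some $C,\eta>0$. The function $U$ is continuous, and $|U(a)|\le C(a^p+a^{-p})$ for some $p>0$. It has a maximizer $a^o$ such that its supremum outside any neighborhood of $a^o$ is less than $U(a^o)$.*

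**Theorem 2 (Unbounded Horizon)** *Under Assumption 2, a statistic of $n$ observations is $h$-step sufficient for infinitely many $h$ if and only if it is sufficient.*

We next consider two unknown parameters. The observations are copies of $\mu+\sigma Z$, and decisions are real numbers. We suppose that $\phi(\mu+\sigma a,\mu+\sigma\mathbf z)$ equals $\sigma^\kappa\phi(a,\mathbf z)$ plus a term free of $a$, as in the newsvendor problem. Conditioning as before, the best location-scale equivariant rule maximizes
$$W_x(a)=\int_0^\infty\!\!\int_{\mathbb R}U(\lambda a-\nu)\,\lambda^{n-2}\prod_if(\lambda x_i-\nu)\,d\nu\,d\lambda\tag{2}$$
at each nonconstant sample. In Definition 1, $y$ now ranges over nonconstant samples. Sufficiency refers to the two-parameter likelihood.

**Assumption 3** *The function $-\log f$ is finite, infinitely differentiable, and strictly convex on $\mathbb R$. The function $U$ is continuously differentiable and strictly concave, it has a maximizer $a^o$, and $U'$ grows at most polynomially.*

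The decision now targets only the combination $\mu+\sigma a^o$. One might therefore expect some of the information about $(\mu,\sigma)$ to be dispensable.

**Theorem 3 (Location-Scale Families)** *Under Assumption 3, let $t$ be a statistic of $n$ observations.*

(i) *If $f$ is normal and $U$ is symmetric about the mean of $f$, then $t$ is $h$-step sufficient for all large $h$ if and only if it determines the sample sum.*

(ii) *In every other case, $t$ is $h$-step sufficient for all large $h$ if and only if it is sufficient.*

For the newsvendor, case (i) is normal demand with critical ratio exactly $1/2$.

## 3 Performance Analysis

Definition 1 asks for the optimal decision at every sample. A statistic might conceivably fail this test only on a set of probability zero and so cost nothing. For smooth statistics of too low a dimension and strictly concave payoffs, this does not happen.

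**Theorem 4** *Suppose that Assumption 1 holds and $U$ is strictly concave. Let $t:(0,\infty)^n\to\mathbb R^k$ be continuously differentiable, with $k<\min\{n,d\}$. There is a $\delta>0$ such that every measurable degree-one homogeneous rule of the form $g(t(x),y)$, based on $n+1$ observations, earns at least $\delta\theta^\kappa$ less than $r^*$ in expectation, for every $\theta$.*

The gap $\delta$ does not depend on $g$, so no improvement of the decision rule recovers the loss. For the perturbed exponential demand in Example 1, every continuously differentiable summary of $n$ demands by fewer than $n$ numbers has a positive cost.

## 4 Discussions and Ending Remarks

**Benchmarking**

Classical converses derive sufficiency from requirements on many decision rules or many problems. Bahadur (1955) requires the rules based on the statistic to form an essentially complete class. De Heide (2026) requires Bayes risk to be preserved in every finite decision problem. Theorem 1 uses one optimal rule for one payoff.

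Characterization theory asks when a prescribed estimator is optimal. Kagan and Rukhin (1967) and Kagan et al. (1973, Chapter 7) characterize gamma and normal laws through the optimality of the sample mean, for quadratic loss and certain other losses. Their conditions on the distribution differ from ours and are not subsumed. Corollary 1 treats unspecified statistics of any dimension and every payoff allowed by Assumption 1. Barnes et al. (2024) study which priors make a Bayes rule linear and find non-Gaussian solutions for some losses, a phenomenon akin to Example 3.

The work closest to Definition 1 is Jenkinson Alvarez (2026). For a particular scalar logistic regression problem, it shows that a continuous summary supporting every one-example continuation cannot have fixed dimension. Theorem 1 identifies the coarsest such summary, without continuity, for a general class of densities and payoffs.

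Two ingredients of our proofs are classical. The single-crossing comparison goes back to Karlin and Rubin (1956). The passage from sufficiency to rank, and the list of rank-one families, are due to Dynkin (1951), Ferguson (1962), and Barndorff-Nielsen and Pedersen (1968).

**Minimal Sufficiency**

Under Assumption 1, the coarsest one-step sufficient statistic is the classical minimal sufficient statistic. Hence a summary built to update one newsvendor order already supports every other service level, and indeed every other homogeneous payoff.

There is also a version for bounded support. Let $f$ be positive and analytic on $(0,\omega)$ and zero elsewhere, with $xf(x)$ bounded. Keep (b), (c), and the condition at zero in (d), but allow $\psi\le0$ on $(a^o,\infty)$. Then every one-step sufficient statistic, taken together with the sample maximum, is sufficient (Appendix A).

**Limitations and Possible Further Research**

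Our results concern exact optimality. Theorem 4 does not quantify $\delta$, which may be small. We do not know whether one further observation is enough for densities with power-law behavior at both ends, or for location-scale families. Theorems 2 and 3 treat these cases only with an unbounded horizon. Nonparametric data reduction is outside the scope of this study.

## Appendices

Throughout, $c_0$ and $C$ denote positive constants that may change from line to line.

## A Proofs of Theorem 1 and Corollary 1

**Lemma 1** *Under Assumption 1, let $x,x'$ be samples of equal size. If $r^*(x,y)=r^*(x',y)$ for every $y>0$, then $L_x$ and $L_{x'}$ are proportional.*

**Proof of Lemma 1.** By (d), $|U(a)|+|\psi(a)|\le C(a^p+a^{-q})$. By (a), $Z$ has all positive moments and $L_x(\lambda)\le C\lambda f(\lambda x_1)$. Since also $\mathbb EZ^{-q}<\infty$, the integral (1) is finite and can be differentiated under the integral sign.

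Let $a=a(y)$ be the common decision, and put $H=L_{x'}/L_x$. The two first-order conditions are
$$\int_0^\infty\psi(a\lambda)L_x(\lambda)f(\lambda y)\,d\lambda=0=\int_0^\infty\psi(a\lambda)H(\lambda)L_x(\lambda)f(\lambda y)\,d\lambda.\tag{3}$$
The constants below do not depend on $y$.

*Step 1: $a(y)\to\infty$ as $y\to\infty$.* Suppose that $a(y)\le A$ along a sequence $y\to\infty$, and set $\lambda_1=a^o/(2A)$. For $\lambda\le\lambda_1$,
$$U(2A\lambda)-U(a\lambda)\ge U(2A\lambda)-U(A\lambda)>0.$$
For $\lambda>\lambda_1$, the left side is at least $U(2A\lambda)-U(a^o)\ge-C\lambda^p$.

For large $y$, we have $f(\lambda y)\ge f(\lambda_1y/2)$ on $[\lambda_1/4,\lambda_1/2]$ and $f(\lambda y)\le f(\lambda_1y)$ on $(\lambda_1,\infty)$. Therefore
$$W_{(x,y)}(2A)-W_{(x,y)}(a)\ge c_0f(\lambda_1y/2)-Cf(\lambda_1y).$$
By (a), this is eventually positive, contradicting the optimality of $a$.

*Step 2: $H$ is constant.* Suppose not. Since $H$ is analytic, (b) makes it strictly monotone on some $(0,\lambda_0]$. Put $\lambda_*=a^o/a(y)$. By Step 1, $\lambda_*\le\lambda_0/8$ for large $y$. From (3),
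$$\int_0^\infty\psi(a\lambda)\,[H(\lambda)-H(\lambda_*)]\,L_x(\lambda)f(\lambda y)\,d\lambda=0.\tag{4}$$
On $(0,\lambda_0]$, the first two factors both change sign exactly at $\lambda_*$. The integrand therefore has one sign on that interval.

Let $B=[\lambda_0/4,\lambda_0/2]$ and $m_y=\min_{\lambda\in B}|\psi(a\lambda)|>0$. We claim that
$$|H(\lambda)-H(\lambda_*)|\ge c_0(1+H(\lambda_*))\qquad(\lambda\in B).$$
If $H$ increases, the difference is at least $H(\lambda_0/4)-H(\lambda_0/8)$, while $H(\lambda_*)\le H(\lambda_0/8)$. If $H$ decreases, the difference is at least $H(\lambda_*)-H(\lambda_0/4)$, while $H(\lambda_*)\ge H(\lambda_0/8)>H(\lambda_0/4)$. The claim follows in both cases. Thus the part of (4) over $(0,\lambda_0]$ has absolute value at least
$$c_0\,m_y(1+H(\lambda_*))\,f(\lambda_0y/2).$$

For $\lambda>\lambda_0$ and large $y$, Step 1 and (d) give $|\psi(a\lambda)|\le C\lambda^pm_y$. The rest of (4) therefore has absolute value at most
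$$Cm_yf(\lambda_0y)\int_{\lambda_0}^\infty\lambda^p\,[L_{x'}(\lambda)+H(\lambda_*)L_x(\lambda)]\,d\lambda\le Cm_y(1+H(\lambda_*))\,f(\lambda_0y).$$
The two parts cancel, so $f(\lambda_0y)/f(\lambda_0y/2)$ stays bounded away from zero. This contradicts (a). □

**Proof of Theorem 1.** Let $t$ be $h$-step sufficient and $t(x)=t(x')$. Append the same $h-1$ observations to both samples. This leaves their likelihood ratio unchanged, and Lemma 1 shows that the ratio is constant. The converse was noted after Definition 1. □

**Proof of the bounded-support statement.** Let $t(x)=t(x')$. The conditions (3) still hold. Suppose that $H$ is not constant on the interval where both likelihoods are positive. It is then strictly monotone on some $(0,\lambda_0]$.

Take $y>\omega/\lambda_0$, so that the integrals in (3) extend only over $(0,\omega/y)$. The first equation forces $\lambda_*<\omega/y$. The integrand of (4) then has one sign throughout and is nonzero on $(0,\lambda_*)$, a contradiction. So $H$ is constant where both likelihoods are positive. If the sample maxima also agree, the likelihoods have the same support and are proportional. □

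**Proof of Corollary 1.** The first two paragraphs use only that $f$ is positive and twice continuously differentiable. Put $z_i=\log x_i$ and $S_x(v)=\sum_iV(z_i+v)$. Then $L_x(e^v)\propto e^{-S_x(v)}$. Two likelihoods are therefore proportional exactly when $S_x'=S_{x'}'$.

If $d<\infty$, write $V''(z+v)=\sum_{j=1}^db_j(v)e_j(z)$, where the $e_j$ are a basis of the span of translates. Integration in $z$ shows that the $d$ sums $\sum_i\int_0^{z_i}e_j$ determine $S'_x$, so they are sufficient. The whole sample is also sufficient. Conversely, let $l\le\min\{n,d\}$. Linear independence of $l$ translates gives points $z_1,\dots,z_l$ and $v_1,\dots,v_l$ with $\det[V''(z_i+v_j)]\ne0$. With the other observations fixed, the map
$$\Lambda(x)=(S_x'(v_1),\dots,S_x'(v_l))\tag{5}$$
is injective on an open subset of $\mathbb R^l$. Every sufficient statistic is then injective there too. If it is continuous, invariance of domain shows that it has at least $l$ coordinates.

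Together with Theorem 1, this proves (i). In (ii), the sum over the first $n-1$ observations is one-step sufficient. Hence $\min\{n-1,d\}\le k$, and so $d\le k$. The $d$ sums above give the converse.

For (iii), $d=1$ means $V''(z)=Ce^{\beta z}$. Integrating twice gives the lognormal density if $\beta=0$, and $x^{\alpha-1}e^{-bx^\beta}$ otherwise. The minimal sufficient statistics are $\prod_ix_i$ and $\sum_ix_i^\beta$, respectively. If $r^*$ is a function of the mean, Theorem 1 makes the sum of $n-1\ge2$ observations sufficient. This happens only for $\beta=1$. Conversely, the sum is sufficient in the gamma family. □

## B Proofs of Theorems 2 and 3

We use a standard form of Laplace's method.

**Lemma 2** *Let continuous functions $E_K$ on $\mathbb R^l$ converge locally uniformly, as $K\to\infty$, to a function $E$ with a unique minimizer $\hat v$. Suppose that $E_K(v)\ge\eta\|v\|-C$ for fixed $\eta,C>0$. Let $\Pi_K$ be the probability measure with density proportional to $e^{-KE_K}$. Then, for all $\rho,p>0$ and all large $K$,*
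$$\int_{\|v-\hat v\|>\rho}e^{p\|v\|}\,d\Pi_K\le e^{-c_0K}.$$

**Proof of Lemma 2.** We may assume that $E(\hat v)=0$. For some $\delta>0$ and all large $K$, we have $E_K(v)\ge3\delta(1+\|v\|)$ when $\|v-\hat v\|>\rho$. We also have $E_K\le\delta$ on a fixed small ball around $\hat v$. The integral is therefore at most $Ce^{-2\delta K}$. □

Both proofs also use a *replacement principle*. Suppose that $r^*(x,y)=r^*(x',y)$ for all $y$ of size $h$. If a sample of size $n+h$ contains several disjoint copies of $x$, then replacing all of them by $x'$ does not change $r^*$. This follows from symmetry, by replacing one copy at a time.

**Proof of Theorem 2.** Let $t$ be $h$-step sufficient for infinitely many $h$, and let $t(x)=t(x')$. Keep the notation $S_x$ from Appendix A. Assumption 2 gives $V(z)\ge\eta|z|-C$.

Fix $v_0\in\mathbb R$. Choose $z_1,z_2$ so that $z_1+v_0$ and $z_2+v_0$ are the smallest and largest global minimizers of $V$. Then $V(z_1+v)+V(z_2+v)$ has the unique minimizer $v_0$. Choose $z_3$ with $V'(z_3+v_0)\ne0$. Let $B$ be an arbitrarily small open interval around $v_0$ on which $V(z_3+\cdot)$ is injective. Define
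$$E(v)=V(z_1+v)+V(z_2+v)+\delta V(z_3+v)+\varepsilon S_x(v),$$
and define $\tilde E$ in the same way with $x'$. For all small $\delta,\varepsilon>0$, every minimizer of either function lies in $B$.

Fix such an $\varepsilon$. The value $\min E$ is concave in $\delta$, and $V(z_3+v)$ is a supergradient for every minimizer $v$. The minimizer is therefore unique wherever $\min E$ is differentiable in $\delta$. The same holds for $\tilde E$. Choose $\delta$ so that both minimizers, $\hat v$ and $\tilde v$, are unique.

Let $h\to\infty$ through the given values. Form samples of size $n+h$ from copies of $e^{z_1}$, $e^{z_2}$, $e^{z_3}$, and the block $x$, in asymptotic proportions $1:1:\delta:\varepsilon$. Lemma 2 applies to the normalized weights in (1), with $v=\log\lambda$. The normalized objective at $a^oe^{-\hat v}$ tends to $U(a^o)$. Outside any neighborhood of that point, it is eventually below $U(a^o)$ by a fixed amount. Hence the optimal decisions converge to $a^oe^{-\hat v}$.

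With $x'$ in place of $x$, they converge to $a^oe^{-\tilde v}$. The replacement principle gives $\hat v=\tilde v$. Subtracting the equations $E'(\hat v)=0$ and $\tilde E'(\hat v)=0$ gives $S_x'(\hat v)=S_{x'}'(\hat v)$. Since $v_0$ and $B$ were arbitrary, continuity gives $S_x'=S_{x'}'$. The converse is immediate. □

**Proof of Theorem 3.** In this proof $V=-\log f$. Convexity and integrability give $V(u)\ge\eta|u|-C$ for some $\eta>0$. At a nonconstant sample, (2) is finite, differentiable, and strictly concave, and it has a unique maximizer. Thus $r^*$ is symmetric and commutes with the maps $u\mapsto b+cu$, $c>0$.

Suppose that $t$ is $h$-step sufficient for all large $h$. Let $t(x)=t(x')$, where $x$ and $x'$ have nonproportional likelihoods. We show that the problem is as in (i) and that the two samples have the same sum.

Write $P_l(x)=\sum_ix_i^l$. The samples are not permutations of each other, so there is a first index $j\ge1$ with $P_j(x)\ne P_j(x')$. By equivariance,
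$$r^*(b+cx,y)=r^*(b+cx',y)\qquad(b\in\mathbb R,\ c>0)\tag{6}$$
for all nonconstant $y$ of large size.

*Step 1: $V$ is a polynomial of degree $j$.* For a finite positive measure $Q$ on finitely many points, at least two, define
$$E_Q(\lambda,\nu)=\int[V(\lambda u-\nu)-\log\lambda]\,dQ(u).$$
This function is strictly convex and is at least $c_0(|\log\lambda|+|\nu|)-C$. Let $(\hat\lambda,\hat\nu)$ be its minimizer, and put $A(Q)=(a^o+\hat\nu)/\hat\lambda$.

Consider growing samples on the support of $Q$, with frequencies asymptotically proportional to $Q$. By Lemma 2 in the coordinates $(\log\lambda,\nu)$, the normalized objective (2) converges pointwise to $U(\hat\lambda a-\hat\nu)$. By concavity, the optimal decisions converge to $A(Q)$. Equation (6) and the replacement principle now give
$$A\Big(Q+\varepsilon\sum_i\delta_{b+cx_i}\Big)=A\Big(Q+\varepsilon\sum_i\delta_{b+cx'_i}\Big)\qquad(\varepsilon>0),\tag{7}$$
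where $\delta_u$ is the unit mass at $u$.

We choose $Q$ as follows. Take $u_1$ to the left of the mode of $f$, with $V''(u_1)>0$. For $u_2$ to the right of the mode, let $Q$ be the probability measure on $\{u_1,u_2\}$ with $\int V'\,dQ=0$. Then
$$\int uV'(u)\,dQ=\frac{(u_2-u_1)\,|V'(u_1)|\,V'(u_2)}{|V'(u_1)|+V'(u_2)}.$$
This runs from zero to infinity as $u_2$ increases, so we can make it equal to one. Then $E_Q$ is minimized at $(1,0)$. Its Hessian there is positive definite, because of the term $-\log\lambda$ and because $V''(u_1)>0$.

By the implicit function theorem, the derivative of the left side of (7) at $\varepsilon=0$ is $\sum_iJ(b+cx_i)$, where
$$J(u)=\alpha\,(1-uV'(u))+\beta V'(u).$$
The vector $(\alpha,\beta)$ is the inverse Hessian applied to $(-a^o,1)$, so it is nonzero. Hence $\sum_iJ(b+cx_i)=\sum_iJ(b+cx_i')$. Differentiating $j$ times in $c$ and letting $c\downarrow0$ gives $J^{(j)}(b)=0$ for every $b$.

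Thus $(\beta-\alpha u)V'(u)$ is a polynomial of degree below $j$. If $\alpha\ne0$, it vanishes at $\beta/\alpha$, so the linear factor divides it. In either case, $V$ is a polynomial of degree at most $j$. A degree below $j$ would make the two likelihoods equal. The degree is therefore $j$. It is even, and the leading coefficient $v_j$ is positive.

*Step 2: a first-order condition holds separately at every scale.* Fix a large $h\ge j$ and put $N=n+h$. The likelihood of a sample of size $N$ depends only on $P=(P_1,\dots,P_j)$. Moreover, $P_j$ enters only through the factor $\exp(-v_j\lambda^jP_j)$. By exchanging $x$ and $x'$, we may assume that $\Delta=P_j(x')-P_j(x)>0$.

Let $w$ consist of $n$ zeros followed by $h$ distinct numbers $y$. The map $y\mapsto P(y)$ has rank $j$ by the Vandermonde determinant. So for all small $c>0$, there is a $y(c)$ near $y$ with $P(cx,y(c))=P(w)$. By (6), the decision $a=r^*(w)$ is also optimal for $(cx',y(c))$. The likelihood of that sample is the likelihood of $w$ times $\exp(-v_jc^j\Delta\lambda^j)$. The first-order conditions therefore give
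$$\int_0^\infty e^{-s\lambda^j}\lambda^{N-1}\left[\int_{\mathbb R}U'(\lambda a-\nu)\prod_if(\lambda w_i-\nu)\,d\nu\right]d\lambda=0$$
for all $s$ in an interval $(0,s_0)$.

The bracket is continuous in $\lambda$, and it is integrable against $\lambda^{N-1}$. By uniqueness of the Laplace transform, it vanishes. With $e_i=w_i-a$, this says
$$\int_{\mathbb R}U'(u)\exp\Big(-\sum_iV(u+\lambda e_i)\Big)du=0\qquad(\lambda>0).\tag{8}$$

*Step 3: $P_{j-1}(e)=0$.* Substitute $u=\lambda v$ in (8) and apply Lemma 2 with $K=\lambda^j$. As $\lambda\to\infty$, the normalized weight concentrates exponentially fast at the minimizer $\hat v$ of $\sum_i(v+e_i)^j$.

If $\hat v\ne0$, concavity of $U$ implies that $U'(\lambda v)$ has one sign and is bounded away from zero near $\hat v$, for large $\lambda$. The remaining contribution tends to zero because $U'$ grows polynomially. This contradicts (8). Hence $\hat v=0$, that is, $P_{j-1}(e)=0$.

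*Step 4: $j=2$.* Suppose that $j\ge4$. By Step 3, $a$ is the unique root of $\sum_i(w_i-a)^{j-1}=0$. By the binomial theorem, $P(w)$ is a polynomial function of $(a,P_1(e),\dots,P_{j-2}(e),P_j(e))$. The attainable values of these variables are exactly the preimage of the attainable values of $P(w)$, which form an open set. Therefore $(P_1(e),\dots,P_{j-2}(e))$ ranges over a nonempty open set.

Apply Taylor's formula in (8) with $\lambda=1$. The term of order $j-1$ vanishes, and the term of order $j$ is constant in $u$. We obtain
$$\int_{\mathbb R}U'(u)\exp\Big(-NV(u)-\sum_{l=1}^{j-2}\tau_lV^{(l)}(u)\Big)du=0$$
for all $\tau$ in an open set. We may differentiate repeatedly in $\tau$. Thus, under a fixed positive weight, $U'$ is orthogonal to every polynomial in the quadratic $V^{(j-2)}$ and the cubic $V^{(j-3)}$.

For a suitable translate $\tilde u=u-u_0$ and a constant $\gamma$, these polynomials include $\tilde u^2$ and $\tilde u(\tilde u^2+\gamma)$. They therefore include $(\tilde u^2+\gamma)^2(u-a^o)$. But $U'(u)(u-a^o)<0$ for $u\ne a^o$, which contradicts orthogonality. Hence $j=2$. So $f$ is normal and $P_1(x)=P_1(x')$.

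*Step 5: $U$ is symmetric.* Let $f$ have mean $\mu_0$ and variance $\sigma_0^2$. Since $\sum_ie_i=0$, equation (8) becomes
$$\int_0^\infty[U'(\mu_0+u)+U'(\mu_0-u)]\,e^{-Nu^2/(2\sigma_0^2)}\,du=0$$
for all large $N$. Substitute $v=e^{-u^2/(2\sigma_0^2)}$ and absorb a fixed power of $v$ into the measure. This gives a finite signed measure on $[0,1]$ with all moments zero. The measure vanishes, so $U$ is symmetric about $\mu_0$.

This proves necessity in (ii). It also proves necessity in (i), because normal samples with proportional likelihoods have equal sums. Conversely, in case (i), equation (8) holds when $a$ is the sample mean. Then $r^*$ is the sample mean at every sample size, and the sum is $h$-step sufficient. The converse in (ii) is immediate. □

## C Proof of Performance Bound

**Proof of Theorem 4.** For a sample $w$, divide $W_w$ by $\int L_w(\lambda)\,d\lambda/\lambda$. Let $R(a;w)\ge0$ be the maximum of this normalized objective minus its value at $a$. Then $R(ca;cw)=R(a;w)$ for $c>0$. By the conditioning that gave (1), a homogeneous rule $r$ loses
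$$\theta^\kappa\,\mathbb E\,R(r(\hat Z);\hat Z)$$
relative to $r^*$.

After rescaling so that $w_1=1$, the bounds at the start of Lemma 1 give joint continuity of the objective by dominated convergence. Strict concavity then makes $r^*$ and $R$ continuous.

Take $l=k+1$ in (5). The map $\Lambda$ has rank $k+1$ on a nonempty open set. Within that set, choose a point where $t$ has maximal rank. The constant rank theorem gives local coordinates $(u,v)$, with $\dim u\le k$, in which $t$ depends only on $u$. The map $\Lambda$ cannot depend only on $u$. Hence two samples $(u_0,v_0)$ and $(u_0,v_1)$ have nonproportional likelihoods. By Lemma 1, their optimal decisions differ after some observation $y_0$. Let $b$ be the midpoint of these two decisions.

Pair the sample $(u,v_0+e,y)$ with $(u,v_1+e,y)$, for $(u,e,y)$ in a small closed box around $(u_0,0,y_0)$. By continuity, the optimal decisions in each pair lie on opposite sides of $b$, and $R(b;\cdot)\ge c_0$ at both samples. By concavity, every action has regret at least $c_0$ at one of the two.

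A rule of the form $g(t(x),y)$ takes the same action at both samples. The two boxes of samples are disjoint, and the sample density in these coordinates is bounded below on each. Integrating over the pairs gives a positive lower bound that does not depend on $g$. □
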